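# The Minimax Excess Risk of Modular Learning From Compressed Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner must choose one of $N$ predictors of $Y$ from $X$ using $n$ i.i.d. examples. It sees the inputs, but the outputs reach it through a code of rate $R$ designed without knowledge of the predictors. We determine the minimax excess risk up to universal constants. For Lipschitz losses on any compact metric output space, the price of compression is $\int_0^1 D(u^2 nR/\log N)\,du$, where $D$ is the distortion-rate function for quantizing a single output. In the distribution-free case, the $n^{-1/2}$ rate therefore survives compression if and only if Talagrand's functional $\gamma_2$ of the output space is finite. For an arbitrary loss on finite alphabets, the price is a single-letter bias-variance tradeoff over channels of capacity $R$. In both cases, encoding the outputs separately is within a constant factor of the best block code. For bounded regression and binary classification we also find the exact asymptotic constant.

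## I. Introduction and problem statement

Consider a random pair $(X,Y)$ with an unknown distribution $P$ on the product of an input space $\mathcal X$ and an output space $\mathcal Y$. A hypothesis is a map $f$ from $\mathcal X$ to a set $\mathcal A$ of predictions. Given a loss $\ell:\mathcal A\times\mathcal Y\to\mathbb R^+$, its risk is $L(f,P)=\mathbb E\,\ell(f(X),Y)$, and $L^*(\mathcal F,P)$ is the least risk in a class $\mathcal F$. An agnostic learner selects $\hat f_n\in\mathcal F$ using $n$ independent copies of $(X,Y)$. For a bounded loss and $N$ hypotheses, its worst-case excess risk is of order $\sqrt{\log N/n}$.

Raginsky [1] studied this problem when the learner observes $X^n$ but receives only $nR$ bits about $Y^n$. His scheme reproduces $Y^n$ with a source code and then performs empirical risk minimization. For a metric loss, under an entropy condition on the distributions, its asymptotic excess risk is at most twice the worst-case conditional distortion-rate function. He defended this *modular* design on the ground that the sensors need not be rebuilt when the hypothesis class changes. He left open the minimax excess risk, nontrivial lower bounds, and the replacement of the block code by a distributed scheme.

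An encoder that sees the whole sample and knows $\mathcal F$ can do the learning itself and send the result in $\log N$ bits (compare [2, Theorem 3.1]). A positive rate then costs nothing for large $n$. We therefore make modularity part of the problem and ask what it costs.

Here is the formal statement. Let $\mathcal M$ be a nonempty convex set of distributions on $\mathcal Y$, and let $\mathcal P$ consist of all $P$ whose $Y$-marginal lies in $\mathcal M$. The problem is *distribution-free* when $\mathcal M$ contains every distribution. The encoder and the learner share a random seed $\omega$, independent of the data. The encoder sends a message $J=e_n(X^n,Y^n,\omega)$ with at most $2^{nR}$ possible values. The learner computes $\hat f_n\in\mathcal F$ from $(X^n,J,\omega)$. The modular minimax excess risk is
$$
\inf_{e_n}\ \sup_{|\mathcal F|\le N}\ \inf_{\hat f_n}\ \sup_{P\in\mathcal P}\ \big[\mathbb E L(\hat f_n,P)-L^*(\mathcal F,P)\big]. \tag{1}
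$$
Alternatively, the encoder may know $\mathcal F$ but be *blind*, meaning that it does not see $X^n$. This is the Type II set-up of [2], and it leads to
$$
\sup_{|\mathcal F|\le N}\ \inf_{e_n\text{ blind},\ \hat f_n}\ \sup_{P\in\mathcal P}\ \big[\mathbb E L(\hat f_n,P)-L^*(\mathcal F,P)\big]. \tag{2}
$$
All our results hold for both quantities, and $\delta_n$ denotes either one.

Sec. II lists the assumptions. Sec. III determines $\delta_n$ for Lipschitz losses (Theorem 1) and for arbitrary losses (Theorem 2). Sec. IV gives the exact constant in an example (Theorem 3), and Sec. V discusses what remains open. Three lemmas are proved in the Appendix.

### A. Related work

Parametric estimation from separately compressed data was studied in [3]–[5], and sharp results for correlations were obtained in [6]. In [7] the encoder knows the model and sees all the data, while [8] analyzes estimators applied to the output of a good source code. For Type II learning, [2] gives an achievable excess risk in terms of a multi-letter distortion-rate function and leaves the converse open.

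In communication complexity, [9] studies the estimation of expectations under product distributions. The papers [10]–[12] give lower bounds for approximating a sum of $n$ copies of a Boolean function to accuracy of order $\sqrt n$. They allow interaction and lose an additive constant number of bits per copy. Our bounds concern one-way communication, but they are two-sided and cover real-valued losses and rates below one bit. We know of no earlier characterization of (1) or (2) for general output spaces or losses.

Several tools are borrowed. Separated trees and greedy partitions come from Talagrand's theory [13], as presented in [14]. That theory has been connected to variable-length codes in [15] and to rate-distortion integrals in [16], [17], in the study of suprema of random processes. Our channel uses randomized multilevel Monte Carlo [18]. The single-letterization in Lemma 2 follows [19]. The minimax step over channels is in the spirit of [20]. The duality between two-point bounds and estimators is due to [21]–[23], and was combined with optimization over private channels in [24].

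## II. Assumptions

We take $\mathcal X=[0,1)$, although the upper bounds hold for any input space. All maps are measurable. Logarithms are binary unless written $\ln$. We assume
$$
N\ge2,\qquad \log N\le n\min\{1,R\},
$$
and put
$$
t=\sqrt{\frac{\log N}{n}}\le 1,\qquad b=\frac{nR}{\log N}=\frac R{t^2}\ge1 .
$$
The letters $c,C$ denote positive universal constants, and $\asymp$ means equality up to such constants.

In the *Lipschitz setting*, $(\mathcal Y,d)$ is a compact metric space of diameter $\Delta>0$. The predictions are all 1-Lipschitz functions $a:\mathcal Y\to[0,\Delta]$, and $\ell(a,y)=a(y)$. Every loss with values in $[0,\Delta]$ that is 1-Lipschitz in $y$ is a restriction of this one. So here the loss, like the class, may be chosen after the code. Up to an additive constant, $\ell$ is itself a metric loss, since $a(y)+\Delta=\|a+\Delta-d(y,\cdot)\|_\infty$.

In the *general setting*, $\mathcal Y$ and $\mathcal A$ are finite and $\ell$ is arbitrary. No constant depends on their sizes.

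We write $\mu g=\int g\,d\mu$, and $I(\cdot\|\cdot)$ for relative entropy. Channels have finite output alphabets, and $W_y$ is the output distribution of the channel $W$ on input $y$. The binary entropy $h_2$ satisfies
$$
x^2/2\le 1-h_2\big(\tfrac{1+x}2\big)\le x^2,\qquad |x|\le1. \tag{3}
$$

## III. The results

In the Lipschitz setting, define the distortion-rate function for a single output, and its worst-case average, by
$$
D_\mu(r)=\inf_{\mathcal C\subset\mathcal Y,\ |\mathcal C|\le2^r}\int d(y,\mathcal C)\,d\mu(y),
\qquad
\overline{\mathbb D}(b)=\sup_{\mu\in\mathcal M}\int_0^1D_\mu(bu^2)\,du .
$$
Let $j_*=\lfloor\log b\rfloor$. Comparing the sum with an integral shows that every nonincreasing $D\ge0$ satisfies
$$
\sum_{j=0}^{j_*}2^{j/2}D(2^j)\le4\sqrt b\int_0^1D(bu^2)\,du. \tag{4}
$$

We need three lemmas, in which $\mathcal Y$ is finite. The first turns a channel into a learning scheme.

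**Lemma 1.** *Let $\ell(a,y)=c_a+g_a(y)+\ell_0(y)$ with $|c_a|\le B$. Let $W$ be a channel, $Q$ a distribution on its outputs, and $\phi_a$ real functions of the output with $|W_y\phi_a|\le K$. Suppose that, for $Y\sim\mu$ and every $\mu\in\mathcal M$,*
$$
\mathbb E\,I(W_Y\|Q)\le R,\qquad
\mathbb E\sup_a|W_Y\phi_a-g_a(Y)|\le\beta,\qquad
\mathbb E\sup_a\operatorname{Var}_{W_Y}\phi_a\le\sigma^2 .
$$
*Then $\delta_n\le C(\beta+t\sigma+tB+tK+K/\sqrt b)$. The encoder is blind and does not depend on $\mathcal F$. It encodes outputs separately, and discards at most three codewords on average to meet the bit budget.*

The second lemma is a converse. A *test* consists of a finitely valued random variable $S$, together with distributions $q_s^\pm$ on $\mathcal Y$ and predictions $a_s^\pm$ for each value $s$. Let $\zeta$ be a fair sign independent of $S$, and draw $Y\sim q_S^\zeta$. The *gap* of the test is
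$$
G=\mathbb E\Big[(q_S^+-q_S^-)\big(\ell(a_S^-,\cdot)-\ell(a_S^+,\cdot)\big)\Big].
$$

**Lemma 2.** *(a) Consider a test in which the law of $Y$ belongs to $\mathcal M$. Suppose that every channel $Y\to U$ with $I(Y;U|S)\le R$ has $I(\zeta;U|S)\le t^2/6$. Then $\delta_n\ge G/16$.*

*(b) For all $\mu\in\mathcal M$ and $a,a'\in\mathcal A$, we have $\delta_n\ge ct\,|\mu\ell(a,\cdot)-\mu\ell(a',\cdot)|$.*

The third lemma is geometric. A *tree* $T$ has subsets of $\mathcal Y$ as nodes. Its leaves are singletons, and each internal node $v$ is the disjoint union of its $m_v\ge2$ children. If $\rho_v$ is the least distance between two children of $v$, each child must have diameter at most $\rho_v/4$. Put
$$
\psi(m)=\min\Big\{1,\sqrt{\tfrac{\log m}b}\Big\},\qquad
|T|=\min_{y}\sum_{v\ni y}\rho_v\psi(m_v).
$$
Here $y$ ranges over the root, and sums over $v$ are over internal nodes. Let $\nu_T$ be the law of the leaf reached by choosing children uniformly at random. Let $F(A)$ be the largest $|T|$ among trees whose root is contained in $A$.

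**Lemma 3.** *(a) For every nonempty $A\subset\mathcal Y$ there are increasing codebooks $(\mathcal C_r)_{r\ge0}$ with $1\le|\mathcal C_r|\le2^r$ and*
$$
\int_0^1d(y,\mathcal C_{bu^2})\,du\le C\big(F(A)+\Delta/\sqrt b\big),\qquad y\in A.
$$
*(b) Every $\mu$ equals $\mathbb E\,\nu_T$ for a random tree $T$ such that*
$$
\int_0^1D_\mu(bu^2)\,du\le C\big(\mathbb E|T|+\Delta/\sqrt b\big).
$$

We now state the main result.

**Theorem 1.** *In the Lipschitz setting, suppose that $R\ge1$ or that the problem is distribution-free. Then*
$$
\delta_n\ \asymp\ \Delta\sqrt{\frac{\log N}n}\ +\ \sup_{\mu\in\mathcal M}\int_0^1D_\mu\Big(\frac{nR}{\log N}\,u^2\Big)\,du. \tag{5}
$$
*In all other cases, (5) holds after $\Delta/\sqrt b$ is added to both sides.*

*Proof.* We may assume that $\mathcal Y$ is finite. Indeed, round $Y$ to a finite $\varepsilon$-net containing two points at distance $\Delta$. This changes every risk and every $D_\mu$ by at most $2\varepsilon$, and it preserves the convexity of $\mathcal M$. For the upper bound, the encoder performs the rounding. For the lower bound at a given $\mu$, an encoder can redraw $Y$ from $\mu$ conditioned on its rounded value, and predictions extend from the net to $\mathcal Y$. Then let $\varepsilon\to0$.

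*Upper bound.* Put $\Gamma=\Delta+\sqrt b\,\overline{\mathbb D}(b)$. By (4), the convexity of $\mathcal M$ and the minimax theorem, there are random codebooks $\mathcal B_0,\dots,\mathcal B_{j_*}$, independent of $Y$, with $|\mathcal B_j|\le2^{2^j}$ and
$$
\mathbb E\sum_j2^{j/2}d(Y,\mathcal B_j)\le4\sqrt b\,\overline{\mathbb D}(b)\qquad\text{for every }\mu\in\mathcal M. \tag{6}
$$
Let $z_j$ be the point of $\mathcal B_j$ nearest to $Y$, let $z_{-1}=y_0$ be a fixed point, and put $d_j=d(z_{j-1},z_j)$. The triangle inequality gives
$$
\mathbb E\sum_j2^{j/2}d_j\le10\,\Gamma .
$$

Set $\lambda=R/(34\Gamma)$. The channel $W$ outputs the codebooks. Independently for each $j$, it also outputs the pair $(z_{j-1},z_j)$ with probability
$$
p_j=\min\{1,\lambda2^{-j/2}d_j\},
$$
and a blank otherwise. Under $Q$ the codebooks have the same law, and level $j$ holds a uniformly chosen pair with probability $\bar p_j=\frac12\min\{1,\lambda2^{-j/2}\Delta\}$.

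There are at most $2^{2^{j+1}}$ pairs at level $j$, and $p_j\le2\bar p_j\le1$. So this level contributes at most $p_j(2^{j+1}+1)+2\bar p_j$ to the relative entropy. Hence
$$
\mathbb E\,I(W_Y\|Q)\le3\lambda\,\mathbb E\sum_j2^{j/2}d_j+4\lambda\Delta\le R .
$$

Let $\phi_a$ be the sum of $(a(z_j)-a(z_{j-1}))/p_j$ over the pairs present in the output. Each $p_j$ can be computed from its pair. Given $Y$ and the codebooks, $\phi_a$ has mean $a(z_{j_*})-a(y_0)$ and variance at most $\lambda^{-1}\sum_j2^{j/2}d_j$. Thus Lemma 1 applies with $c_a=a(y_0)$, $g_a=a-a(y_0)$, $B=K=\Delta$, and
$$
\beta=6\,\overline{\mathbb D}(b),\qquad \sigma^2=\Delta^2+340\,\Gamma^2/R .
$$
The value of $\beta$ comes from the last term of the sum in (6). We obtain
$$
\delta_n\le C\big(t\Delta+\overline{\mathbb D}(b)+\Delta/\sqrt b\big).
$$

*Lower bound.* We claim that every random tree with $\mathbb E\nu_T\in\mathcal M$ satisfies
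$$
\delta_n\ge\mathbb E|T|/128. \tag{7}
$$
For an internal node $v$, put
$$
\epsilon_v=\max_{w\supseteq v}\psi(m_w)-\max_{w\supsetneq v}\psi(m_w),
$$
where an empty maximum is zero. Then $0\le\epsilon_v\le\psi(m_v)$ and $\sum_{v\ni y}\epsilon_v\le1$. Moreover $\psi(m_v)\le\sum_{w\supseteq v}\epsilon_w$, and $\rho_v$ falls by a factor of at least 4 at each step down the tree. Therefore
$$
\sum_{v\ni y}\rho_v\epsilon_v\ge\tfrac34|T|. \tag{8}
$$

Give the nodes independent fair signs $\eta_w$, and let $S=(T,\eta)$. Write $v(y)$ for the child of $v$ containing $y$, and $\bar\eta_v$ for the average sign of the children of $v$. On the root, define
$$
g(y)=\frac38\sum_{v\ni y}\rho_v\,\eta_{v(y)},\qquad
h(y)=\frac14\sum_{v\ni y}\epsilon_v\,(\eta_{v(y)}-\bar\eta_v).
$$
If $y$ and $y'$ separate at $v$, then $|g(y)-g(y')|\le\frac38\cdot2\cdot\frac43\rho_v\le d(y,y')$. So $g$ has a 1-Lipschitz extension to $\mathcal Y$. Take $a^-=g-\min g$ and $a^+=\max g-g$.

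Since $|h|\le\frac12$ and $\nu_Th=0$, the measures $q^\pm=(1\pm h)\nu_T$ are probability distributions. The law of $Y$ in this test is $\mathbb E\nu_T$. Averaging over the signs and using (8), we find
$$
G=4\,\mathbb E\,\nu_T(gh)=\frac38\,\mathbb E\sum_{v\ni Y}\rho_v\epsilon_v\Big(1-\frac1{m_v}\Big)\ge\frac18\,\mathbb E|T| .
$$

To bound the information, we use the following inequality. If $p$ is a distribution on $m\ge2$ points and $\mathsf u_m$ is uniform, then
$$
\|p-\mathsf u_m\|_2^2\le\frac{2\,I(p\|\mathsf u_m)}{\log m}. \tag{9}
$$
To prove it, let $\varphi(x)=x\ln x-x+1$. The ratio $\varphi(x)/(x-1)^2=\int_0^1\frac{1-s}{1+s(x-1)}\,ds$ is decreasing, and $\varphi(m)\ge\frac12(m-1)\ln m$. Hence $\varphi(x)\ge(x-1)^2\ln m/(2m)$ on $[0,m]$. Put $x=mp_i$ and average over $i$.

Now fix a channel $Y\to U$. Let $\pi$ be the law of $Y$ given $(U,S)$, and let $\pi_v$ be the conditional law that $\pi$ induces on the children of $v$. Given $T$, the signs are independent of $(Y,U)$, and hence of $\pi$. Also $\mathbb E[\zeta|U,S]=\pi h$. Using in turn (3), the independence of the signs, (9) and the chain rule, we get
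$$
\begin{aligned}
I(\zeta;U|S)\le\mathbb E(\pi h)^2
&=\frac1{16}\,\mathbb E\sum_v\epsilon_v^2\,\pi(v)^2\,\|\pi_v-\mathsf u_{m_v}\|_2^2\\
&\le\frac1{8b}\,\mathbb E\sum_v\pi(v)\,I(\pi_v\|\mathsf u_{m_v})\\
&=\frac{\mathbb E\,I(\pi\|\nu_T)}{8b}=\frac{I(Y;U|S)}{8b}.
\end{aligned}
$$
This is at most $t^2/8$ when $I(Y;U|S)\le R$, so Lemma 2(a) proves (7).

By (7) and Lemma 3(b), $\overline{\mathbb D}(b)\le C(\delta_n+\Delta/\sqrt b)$. Lemma 2(b), with the constant predictions $0$ and $\Delta$, gives $\delta_n\ge ct\Delta$. This proves (5) with $\Delta/\sqrt b$ added to both sides.

If $R\ge1$, the added term is at most $t\Delta$ and can be dropped. In the distribution-free case, take two points at distance $\Delta$. Their uniform law gives $\overline{\mathbb D}(b)\ge\Delta/(2\sqrt b)$. The tree with these two leaves gives $\delta_n\ge c\Delta/\sqrt b$. So the added term can again be dropped. ∎

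Recall Talagrand's functional
$$
\gamma_2(A)=\inf\ \sup_{y\in A}\sum_{j\ge0}2^{j/2}d(y,\mathcal B_j),
$$
where the infimum is over sets $\mathcal B_j\subset\mathcal Y$ with $|\mathcal B_0|=1$ and $|\mathcal B_j|\le2^{2^j}$.

**Corollary 1.** *In the distribution-free Lipschitz setting, fix $R>0$ and let $n\to\infty$ with $\log N=o(n)$. Then the lower and upper limits of $\delta_n\sqrt{n/\log N}$ are both*
$$
\asymp\ \Delta+\frac{\gamma_2(\mathcal Y)}{\sqrt R}.
$$
*Thus a rate of order $(\gamma_2(\mathcal Y)/\Delta)^2$ is necessary and sufficient to match uncompressed learning up to constants. If $\gamma_2(\mathcal Y)=\infty$, no finite rate preserves the order $\sqrt{\log N/n}$.*

*Proof.* Splitting the integral at the points $2^{j/2}$ gives $\int_0^\infty D_\mu(u^2)\,du\le\Delta+\gamma_2(\mathcal Y)\le3\gamma_2(\mathcal Y)$. With (5), this proves the upper bound.

For the lower bound, let $A$ be finite and $b\ge\log|A|$. Use the codebooks of Lemma 3(a) for $1\le j\le j_*$, and $A$ itself for $j>j_*$. By (4), (7) and $\delta_n\ge c\Delta/\sqrt b$,
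$$
\gamma_2(A)\le C\big(\sqrt b\,F(A)+\Delta\big)\le C\sqrt b\,\delta_n .
$$
The space of codebook sequences is compact, and for each $y$ the defining sum is lower semicontinuous on it. Hence $\gamma_2(\mathcal Y)=\sup_A\gamma_2(A)$. Finally, $\delta_n\ge ct\Delta$. ∎

**Remark 1.** For the unit ball of a $k$-dimensional normed space, volume bounds give the distribution-free value $\delta_n\asymp\min\{1,t\sqrt{1+k/R}\}$. For infinite-dimensional outputs, let $\mathcal M=\{\mu\}$ with $D_\mu(r)$ of order $(1+r)^{-\alpha}$, and fix $N$ and $R\ge1$. Then $\delta_n$ is of order $n^{-\alpha}$ if $\alpha<\frac12$, of order $n^{-1/2}\log n$ if $\alpha=\frac12$, and of order $n^{-1/2}$ if $\alpha>\frac12$.

**Remark 2.** By compactness, $\overline{\mathbb D}(b)\to0$ as $b\to\infty$. Use the code for $N=n$, and let the learner work with an $n$-point net of $\mathcal F$. One sequence of codes, at any positive rate, then gives vanishing excess risk for every class whose losses are totally bounded in the uniform norm. No condition on the distributions is needed.

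The next theorem treats a single loss, known to the encoder, without any metric assumption. Let $\mathcal G$ be the set of differences $\ell(a,\cdot)-\ell(a',\cdot)$, let $B=\max_{g\in\mathcal G}\|g\|_\infty$, and define
$$
\Psi(R,t)=\inf_{W}\ \max_{g\in\mathcal G}\ \inf_\phi\Big\{\max_y|W_y\phi-g(y)|+t\max_y\sqrt{\operatorname{Var}_{W_y}\phi}\Big\},
$$
where $W$ ranges over channels of Shannon capacity at most $R$.

**Theorem 2.** *In the distribution-free general setting, $\delta_n\asymp tB+\Psi(R,t)$.*

*Proof.* For distributions $P_1,P_2$, let $\iota(P_1,P_2)$ be the mutual information between a fair choice of one of them and a sample from it. Let
$$
\Lambda(P_1,P_2)=\frac12\sum\frac{(P_1-P_2)^2}{P_1+P_2}
=\max_{|\chi|\le1}\Big[(P_1-P_2)\chi-\tfrac12(P_1+P_2)\chi^2\Big]. \tag{10}
$$
By (3), $\Lambda/2\le\iota\le\Lambda$.

*Upper bound.* Let $\Delta_\ell\le2B$ be the largest oscillation of a function in $\mathcal G$. Fix $\Psi'>\Psi(R,t)$, and choose $W$ and estimators $\phi_g$ that achieve at most $\Psi'$. We may assume that every bias is at most $\Delta_\ell$, since otherwise a constant estimator is better.

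Fix $a_0$ and $y_0$. For $g=\ell(a,\cdot)-\ell(a_0,\cdot)$, put $c_a=g(y_0)$, $g_a=g-c_a$ and $\phi_a=\phi_g-c_a$. The capacity-achieving output law $Q$ satisfies $I(W_y\|Q)\le R$ for every $y$. Lemma 1 with $K=2\Delta_\ell$ gives
$$
\delta_n\le C\big(\Psi'+tB+\Delta_\ell/\sqrt b\big).
$$
If $R\ge\frac14$, then $\Delta_\ell/\sqrt b\le4tB$. Otherwise, choose $g,y,y'$ with $g(y)-g(y')=\Delta_\ell$, and let $x=(W_y-W_{y'})\phi_g$. Under $(W_y+W_{y'})/2$, the variance of $\phi_g$ is at most $(\Psi'/t)^2+x^2/4$. Since $\Lambda(W_y,W_{y'})\le2R$, the Cauchy–Schwarz inequality gives
$$
x^2\le8R\big((\Psi'/t)^2+x^2/4\big).
$$
So $|x|\le4\sqrt b\,\Psi'$, and $\Delta_\ell\le|x|+2\Psi'\le6\sqrt b\,\Psi'$. This proves the upper bound.

*Lower bound.* Lemma 2(b) gives $\delta_n\ge ctB$. Fix $\delta>\delta_n$. Consider a game in which one player chooses a channel $W$ of any capacity, while the other chooses $g\in\mathcal G$ and distributions $r,p,q$ on $\mathcal Y$. The first player pays
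$$
\Phi=\frac{I(r,W)}{2R}+\frac{(p-q)g}{32\delta}-\frac{3\,\iota(pW,qW)}{t^2},
$$
where $I(r,W)$ is the mutual information for the input law $r$.

Take a finitely supported mixed strategy of the second player, and put $\kappa=\mathbb E(p-q)g/(32\delta)$. If $\kappa\le1$, a constant channel gives $\mathbb E\Phi\le1$. If $\kappa>1$, draw $(g,r,p,q)$ and form the following test, with $S$ recording all the choices:

- With probability $1/2$, take $q^+=q^-=r$.
- With probability $1/(2\kappa)$, take $(q^+,q^-)=(p,q)$ and predictions with $\ell(a^-,\cdot)-\ell(a^+,\cdot)=g$.
- Otherwise, let $q^+=q^-$ be a point mass.

Its gap is $16\delta>16\delta_n$. By Lemma 2(a), some channel has $I(Y;U|S)\le R$ and $I(\zeta;U|S)>t^2/6$. For this channel $\mathbb E I(r,W)\le2R$ and $\mathbb E\,\iota>\kappa t^2/3$. So again $\mathbb E\Phi\le1$.

Mixing channels, with the choice revealed in the output, mixes the payoffs. Since $\mathcal Y$ is finite, $\Phi$ is continuous in $(r,p,q)$ uniformly in $W$. The minimax theorem, applied to a sufficiently fine finite net of the second player's moves, therefore gives one channel $W$ with $\Phi\le2$ against all moves.

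Taking $p=q$ shows that $W$ has capacity at most $4R$. Taking $r$ to be a point mass shows that
$$
(p-q)g\le64\delta+H\Lambda(pW,qW),\qquad H=96\delta/t^2 .
$$
Fix $g$. The bracket in (10) is concave in $\chi$ and affine in $(p,q)$. A second use of the minimax theorem gives one $\chi$ such that, for all $y,y'$,
$$
g(y)-g(y')\le64\delta+H\Big[(W_y-W_{y'})\chi-\tfrac12(W_y+W_{y'})\chi^2\Big].
$$
Thus $g(y)-HW_y\chi$ stays within $32\delta$ of a constant $c_g$. The case $y=y'$ gives $W_y(H\chi)^2\le(80\delta/t)^2$.

Finally, erase the output of $W$ with probability $3/4$, which reduces its capacity to at most $R$. Let $\phi=c_g$ on an erasure and $\phi=c_g+4H\chi$ otherwise. Its bias is at most $32\delta$ and its standard deviation is at most $160\delta/t$. Hence $\Psi(R,t)\le192\delta$. ∎

## IV. Example: bounded regression and classification

Let $\ell(a,y)=(a-y)^2$, with $\mathcal A=\mathcal Y=[0,1]$ for regression or $\mathcal A=\mathcal Y=\{0,1\}$ for classification. For $0<R<1$, let $D_{\rm H}(R)\in(0,\frac12)$ solve $h_2(D_{\rm H})=1-R$. This is the Hamming distortion-rate function of a fair bit. For classification, the worst-case bound of [1] is the additive penalty $2D_{\rm H}(R)$. The optimal penalty is instead multiplicative.

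**Theorem 3.** *Fix $0<R<1$, and let $n,N\to\infty$ with $\log N=o(n)$. In both distribution-free problems,*
$$
\delta_n=\frac{1+o(1)}{1-2D_{\rm H}(R)}\sqrt{\frac{\ln N}{2n}} .
$$

*Proof. Upper bound.* Fix $0<R'<R$ and put $\rho=1-2D_{\rm H}(R')$. Round each $Y_i$ independently to a sign $\tilde Y_i$ with conditional mean $2Y_i-1$. The seed contains $\kappa\sim\mathrm{Binomial}(n,D_{\rm H}(R'))$ and an infinite list of independent uniform words in $\{\pm1\}^n$. Let $U^n$ be the first word at Hamming distance $\kappa$ from $\tilde Y^n$. Then $U^n$ is distributed exactly as the output of a memoryless binary symmetric channel, so $\mathbb E[U_i|X_i,Y_i]=\rho(2Y_i-1)$.

A given word qualifies with probability at least $2^{-n(1-h_2(\kappa/n))}/(n+1)$. Hence the index of $U^n$ exceeds $2^{nR}$ with exponentially small probability. Outside this negligible event, the encoder sends the index.

The learner minimizes the empirical mean of a corrected loss, as in learning from noisy labels [25]. With $s=2a-1$, this loss is
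$$
\phi_a(u)=\frac{s^2-1}4-\frac{su}{2\rho}.
$$
Its conditional mean is $(a-Y)^2$ plus a function of $Y$ alone. Since $(1-s^2)/4\le(1-|s|)/2$, we have $|\phi_a|\le1/(2\rho)$. The expected excess risk of the empirical minimizer is at most the expected maximum over $\mathcal F$ of the true mean minus the empirical mean. Hoeffding's lemma bounds this by $\rho^{-1}\sqrt{\ln N/(2n)}$. Let $R'\uparrow R$.

*Lower bound.* Fix $R<R'<1$ and $0<\alpha<1$. Put $\rho=1-2D_{\rm H}(R')$ and $\epsilon=\alpha\rho^{-1}\sqrt{2\ln N/n}$. Take the test with constant $S$, predictions $a^+=1$ and $a^-=0$, and $\tilde Y=2Y-1$ a sign with $\mathbb E[\tilde Y|\zeta]=\epsilon\zeta$.

Use the learning problem built from this test in Appendix B. As shown there, it suffices to consider blind encoders. Each wrong hypothesis costs $\epsilon/2$, so we need only show that the probability of finding the right one tends to zero.

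Fix the seed. The encoder partitions $\{\pm1\}^n$ into at most $2^{nR}$ cells. For a nonempty set $A$, put
$$
\mathcal L_A(z)=\frac1{|A|}\sum_{y\in A}\prod_i(1+\epsilon y_iz_i),\qquad
\Phi_A(y)=\mathbb E\big[\ln\mathcal L_A(\zeta^n)\,\big|\,\tilde Y^n=y\big].
$$
Let $A$ now be the cell containing $\tilde Y^n$. Take as reference the law under which $A$ and $X^n$ are independent. When hypothesis $j$ is the right one, the likelihood ratio is $\mathcal L_A$ evaluated at the signs predicted by $j$. A change of measure gives
$$
\Pr(\text{success})\le\Pr\big(\ln\mathcal L_A(\zeta^n)>\alpha\ln N\big)+N^{\alpha-1}. \tag{11}
$$

Mrs. Gerber's lemma [26] states that a binary $n$-vector of entropy at least $nh_2(x)$, where $x\le\frac12$, has entropy at least $nh_2(x(1-p)+p(1-x))$ after passing through a binary symmetric channel with crossover probability $p$. Suppose $\tilde Y^n$ is uniform on a set $A'$ with $|A'|\ge2^{n(1-R')}$. Gibbs' inequality and this lemma give, for every fixed cell $A$,
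$$
\mathbb E\,\Phi_A(\tilde Y^n)\le\mathbb E\ln\mathcal L_{A'}(\zeta^n)=\big(n-H(\zeta^n)\big)\ln2\le\gamma,
$$
where
$$
\gamma=n\big(1-h_2(\tfrac{1-\epsilon\rho}2)\big)\ln2=(\alpha^2+o(1))\ln N .
$$
Consequently, each set $\{y\in A:\Phi_A(y)>\gamma\}$ has fewer than $2^{n(1-R')}$ points. Their union has probability at most $2^{-n(R'-R)}$.

Changing one coordinate of $z$ changes $\ln\mathcal L_A(z)$ by at most $\ln\frac{1+\epsilon}{1-\epsilon}$. By the Efron–Stein inequality, the variance of $\ln\mathcal L_A(\zeta^n)$ given $\tilde Y^n$ is $O(n\epsilon^2)=O(\ln N)$. Since $\alpha^2<\alpha$, Chebyshev's inequality shows that (11) tends to zero, uniformly over encoders. Let $\alpha\uparrow1$ and $R'\downarrow R$. ∎

Without compression, the same proof applies with $\rho=1$. Rate $R$ therefore reduces the effective sample size from $n$ to $n(1-2D_{\rm H}(R))^2$. As $R\to0$, each bit is worth $2\ln2$ uncompressed outputs. The same constant governs correlation estimation in [6].

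## V. Discussion and future work

Distortion-rate theory does determine the cost of modular learning, as [1] anticipated. However, the relevant resolutions extend to $nR/\log N$ bits per output, far beyond the nominal rate $R$. The code of Theorem 1 describes a few randomly chosen outputs finely and many outputs coarsely. It aims to make the estimated risks nearly unbiased, even though most outputs are reproduced poorly. The converses apply to arbitrary block codes, so the distributed scheme of Lemma 1 loses only a constant factor.

Several questions remain. We have used a shared seed and taken the worst case over classes of a given size. A structured class, or a well-specified model such as the Gaussian regression of [1], may allow smaller risk. We do not know the exact constant for a general loss. We have also left open the problem, raised in [1], in which the inputs are compressed as well.

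## Appendix

### A. Proof of Lemma 1

We use the Poisson functional representation [27, proof of Theorem 1]. Let $P'\ll Q'$, where both parties know $Q'$ and share a seed. A sender who knows $P'$ can select a positive integer $M$, with $\mathbb E\log M\le I(P'\|Q')+2$, from which the receiver computes an exact sample of $P'$.

Put $k=\lceil1/R\rceil$, so that $t\sqrt k\le t+1/\sqrt b$. By Hoeffding's lemma, the $n$ inputs estimate $\mathbb E\,c_{f(X)}$ for all $f\in\mathcal F$ with expected maximal error at most $CtB$.

If $n<64k\log N$, the learner minimizes these estimates and ignores the outputs. Since $|\mathbb E\,g_{f(X)}(Y)|\le K+\beta$, its excess risk is at most $CtB+2K+2\beta$. This suffices because $t\sqrt k>1/8$.

Otherwise, put $m=\lfloor n/(32k)\rfloor$, so that $m\ge n/(64k)\ge\log N$. For each $i\le m$, use an independent seed to convey $k$ independent samples $U_{i1},\dots,U_{ik}$ from $W_{Y_i}$, with reference law $Q^{\otimes k}$. The Elias code for the integer $M_i$ is prefix-free and has length $l_i\le2\log M_i+1$. Thus $\mathbb E\,l_i\le2kR+5\le7kR$. With $\theta=7nR/8$, we have $\mathbb E\sum_il_i\le\theta/4$.

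Discard the longest codewords until the remaining total length is at most $\theta$. Send the rest, with $m\le nR/32$ flag bits marking the discards. This takes at most $nR$ bits.

Let $Z$ be the number of discards. If $Z>j\ge1$, then
$$
\sum_i\min\{1,jl_i/\theta\}\ge j .
$$
Indeed, either $j$ terms equal 1, or the codewords left after $j$ discards are all shorter than $\theta/j$ and have total length above $\theta$. The terms are independent, lie in $[0,1]$, and have total mean at most $j/4$. Chernoff's bound gives $\Pr(Z>j)\le e^{(e-1)j/4-j}\le e^{-j/2}$. Hence $\mathbb EZ\le3$.

For $f\in\mathcal F$, let $V_{f,i}=k^{-1}\sum_l\phi_{f(X_i)}(U_{il})$. These variables are i.i.d. in $i$. Their mean is within $\beta$ of $\mathbb E\,g_{f(X)}(Y)$, and their second moment is at most $s^2=K^2+\sigma^2/k$. Put $\tau=\sqrt{\log N/m}$. The learner clips each $V_{f,i}$ to $[-s/\tau,s/\tau]$, replaces the discarded ones by zero, and averages. This introduces three errors:

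- Clipping changes the mean by at most $s\tau$.
- By Bernstein's inequality, the expected maximal deviation of the $N$ clipped averages, before discarding, is at most $Cs\tau$.
- Discarding changes each average by at most $Zs/(\tau m)\le Zs\tau$.

Adding the estimate of $\mathbb E\,c_{f(X)}$ gives an estimate of $L(f,P)-\mathbb E\,\ell_0(Y)$. Its minimizer has expected excess risk at most $2\beta+C(tB+s\tau)$. Finally, $s\tau\le8t(K\sqrt k+\sigma)$. ∎

### B. Proof of Lemma 2

*The learning problem.* We may assume $G>0$. Let $X$ be uniform on $[0,1)$. Realize $S$ and $N$ fair signs $\xi_1,\dots,\xi_N$ as independent functions of $X$. Let $f_j(X)=a_S^{\xi_j}$. Under $P_j$, draw $Y$ given $X$ from $q_S^{\xi_j}$. Direct calculation gives
$$
L(f_l,P_j)-L(f_j,P_j)=G/4,\qquad l\ne j.
$$
Let the true index $\Theta$ be uniform on $\{1,\dots,N\}$. A lower bound on the Bayes excess risk that holds for all blind encoders is a lower bound on (2).

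*Reduction to blind encoders.* Such a bound also applies to (1). Take independent uniform shifts $\alpha_0,\dots,\alpha_{k-1}$, and put $\varsigma(x)=kx+\alpha_{\lfloor kx\rfloor}\bmod1$. This map preserves the uniform law. Replace $f_j$ by $f_j\circ\varsigma$, and draw $Y$ from $P_j(\cdot\,|\,\varsigma(X))$. All risks and output marginals are unchanged. The learner knows $\varsigma$, but the encoder in (1) is chosen before it.

With probability at least $1-n^2/k$, the integers $\lfloor kX_i\rfloor$ are distinct. Conditionally on any such $X^n$, the pairs $(\varsigma(X_i),Y_i)$ are i.i.d. from $P_\Theta$, and the unused shifts are independent of them. Regard $X^n$ and the unused shifts as part of the seed. We then have a blind scheme for the original problem with inputs $\varsigma(X_i)$, whose learner can recover $\varsigma$. Average over $\varsigma$ and let $k\to\infty$.

*Part (a).* We use the following form of Fano's inequality: an observation carrying at most $\frac16\log N$ bits about $\Theta$ gives error probability at least $\frac14$. Otherwise the information would be at least the binary relative entropy between $\frac34$ and $\frac1N$. That quantity exceeds $0.18$ for $N=2$. For $N\ge3$ it is at least $\frac34\log N-h_2(\frac14)>0.23\log N$.

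Fix a blind encoder and let $\zeta_i=\xi_\Theta(X_i)$. Since $(X^n,\omega)$ is independent of $\Theta$,
$$
I(\Theta;X^n,J,\omega)=H(J|X^n,\omega)-H(J|X^n,\Theta,\omega)\le I(\zeta^n;J|S^n,\omega).
$$
Put $U_i=(J,\omega,(S_l)_{l\ne i},\zeta^{i-1},Y^{i-1})$. This is a function of $Y_i$ and of variables independent of $(S_i,\zeta_i,Y_i)$. It is therefore the output of a channel with input $Y_i$. The chain rule gives
$$
I(\zeta^n;J|S^n,\omega)\le\sum_iI(\zeta_i;U_i|S_i)
$$
and
$$
\sum_iI(Y_i;U_i|S_i)=I(\zeta^n,Y^n;J|S^n,\omega)\le nR .
$$
Choose $i$ uniformly and let $U=(i,U_i)$. Then $I(Y;U|S)\le R$. The hypothesis applies to every finite quantization of $U$, and taking the supremum gives $I(\zeta;U|S)\le t^2/6$. So the learner has at most $\frac16\log N$ bits about $\Theta$, and its excess risk is at least $G/16$.

*Part (b).* Label $a,a'$ as $a^\pm$, with $a^+$ the better under $\mu$. Let $Y\sim\mu$ be independent of $X$, and let $f_j=a^{\xi_j}$. Under $P_j$, the signs are independent and fair, except that $\xi_j$ has mean $\epsilon=t/\sqrt6$. By (3), even the uncompressed sample carries at most $n\epsilon^2=\frac16\log N$ bits about $\Theta$. A wrong choice costs $\frac\epsilon2|\mu\ell(a,\cdot)-\mu\ell(a',\cdot)|$. ∎

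### C. Proof of Lemma 3

*Part (a).* Put $r_k=5^{-k}\Delta$, and write $\mathsf B(y,r)$ for a closed ball. We build nested partitions, starting with the single cell $A$ at level 0.

To split a cell $E$ of level $k-1$, proceed for $i=1,2,\dots$ as follows. Among the remaining points, choose $y_i$ to maximize $F(E\cap\mathsf B(y_i,r_k/10))$. The remaining points within distance $r_k$ of $y_i$ form the $i$th subcell, with center $y_i$, and are removed. Let $E_k(y)$ be the level-$k$ cell of $y$, and $i_k(y)$ its index.

The sets $E\cap\mathsf B(y_l,r_k/10)$, $l\le i$, have diameter at most $r_k/5$ and are more than $4r_k/5$ apart. Their best trees can thus be joined under a new root. If $y$ lies in the $i$th subcell, it was available at each of the first $i$ steps. Therefore
$$
F(E)\ge\tfrac45r_k\psi(i)+F\big(E\cap\mathsf B(y,r_k/10)\big)\ge\tfrac45r_k\psi(i)+F(E_{k+2}(y)).
$$
The last step uses $2r_{k+2}\le r_k/10$. For $i=1$ the inequalities follow from monotonicity, since $\psi(1)=0$. Telescoping gives
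$$
\sum_{k\ge1}r_k\psi(i_k(y))\le4F(A). \tag{12}
$$

For $k\ge1$, give the cell $E_k(y)$ the length $\lambda_k(y)=\sum_{l=1}^k(2+2\log i_l(y))$. Since $\sum_i(2i)^{-2}<\frac12$, the sum of $2^{-\lambda}$ over all these cells is less than 1. Let $\mathcal C_r$ consist of the centers of the cells of length at most $\max\{r,2\}$. Exactly one cell has length 2, so $1\le|\mathcal C_r|\le2^r$.

If $k$ is the first index with $\lambda_k(y)>r$, then $d(y,\mathcal C_r)\le r_{k-1}$. Hence
$$
\int_0^1d(y,\mathcal C_{bu^2})\,du\le\sum_{k\ge1}r_{k-1}\min\Big\{1,\sqrt{\tfrac{\lambda_k(y)}b}\Big\}
\le\sum_{k\ge1}r_{k-1}\Big(\sqrt{\tfrac{2k}b}+\sqrt2\sum_{l=1}^k\psi(i_l(y))\Big).
$$
Exchange the sums and apply (12).

*Part (b).* There are finitely many trees. Maximize $\sum_Tx_T|T|$ subject to $x_T\ge0$ and $\sum_Tx_T\nu_T\le\mu$, and call the optimum $V$. By adding one-point trees we can make the constraint an equality. The weights then define a random tree with $\mathbb E\nu_T=\mu$ and $\mathbb E|T|=V$.

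Linear programming duality gives $w:\mathcal Y\to\mathbb R^+$ with $\mu w=V$ and $\nu_Tw\ge|T|$ for every tree $T$. Fix $V'>V$, and put $A_l=\{w\le2^lV'\}$ for $l\ge0$. These sets are nonempty, and $F(A_l)\le2^lV'$. Let $l(y)$ be the least $l$ with $y\in A_l$. Then $2^{l(y)}\le1+2w(y)/V'$, so $\int2^{l(y)}\,d\mu\le3$.

Let $\mathcal C^{(l)}_r$ be the codebooks that part (a) gives for $A_l$. For $r\ge1$, put
$$
\mathcal C_r=\bigcup_{0\le l\le r-1}\mathcal C^{(l)}_{r-l-1},
$$
and use any single point for $r<1$. Then $|\mathcal C_r|\le2^r$.

Fix $y$, and put $l=l(y)$ and $u_0=\sqrt{(l+1)/b}$. For $u\ge u_0$ we have $bu^2-l-1\ge b(u-u_0)^2$. It follows that
$$
\int_0^1d(y,\mathcal C_{bu^2})\,du\le\Delta u_0+C\big(2^lV'+\Delta/\sqrt b\big)\le C\,2^l\big(V'+\Delta/\sqrt b\big).
$$
Integrate with respect to $\mu$ and let $V'\downarrow V$. ∎
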